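# Strong symmetric duality for regular multiobjective fractional variational problems by unique continuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known strong duality theorem for multiobjective fractional symmetric variational problems rests on a second order hypothesis that never holds when the Legendre matrix is nonsingular. We show that the theorem can fail even where this hypothesis holds. Strong and converse duality theorems are then proved at local weak optima that satisfy a sign condition and a pointwise regularity condition. It suffices that, at a single instant, the differential inequalities be strict and the Euler expressions be linearly independent. No Jacobi condition or definiteness is needed. In the absence of such an instant a finite-dimensional test is given, which is exact for smooth data with negative definite second variation. Efficiency for the opposite problem follows under pseudoinvexity, and proper efficiency under a further bound on the denominators.

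*Keywords:* Multiobjective programming; Symmetric duality; Fractional variational programming; Legendre condition; Unique continuation

## 1. Introduction

Two programs form a symmetric dual pair when each is obtained from the other by the same rule. Such pairs were found by Dorn [10] for quadratic programs and by Dantzig et al. [7] for nonlinear programs. Mond and Hanson [19] carried the construction to the calculus of variations, and Smart and Mond [20] replaced convexity by invexity. Gulati et al. [13] treated variational problems with several objectives.

For ratios, static pairs are due to Chandra et al. [5] and Weir [21]. Multiobjective fractional variational pairs were studied by Chen [6], Kim et al. [16] and Ahmad [1]. Later work added nondifferentiable terms [18], cone constraints [2], and second or higher order terms [8,15,17].

The strong duality theorem of Ahmad [1, Theorem 2] assumes pseudoinvexity together with proper efficiency (A1), a second order condition (A2), and linear independence of the Euler expressions (A3). To our knowledge, the other strong duality theorems for first order variational pairs also use a condition of type (A2). However, (A2) fails whenever the Legendre matrix is nonsingular (Remark 1), so the theorem says nothing about the regular problems of the calculus of variations. Where (A2) does hold, the theorem can be false (Examples 2 and 3).

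The purpose of this paper is to prove strong duality for the pair of [1] in the regular case. We consider a local weak minimum with $\bar y\ge0$. We assume that the weighted Euler expression never vanishes, that the active block of the Legendre matrix is nonsingular, and that an algebraic condition holds at jumps of the second derivatives. One instant of slackness and independence then implies dual feasibility (Theorem 2). The reason is that the multiplier obstructing duality solves a linear differential equation and vanishes near that instant. Theorem 2 also gives a general finite-dimensional test, whose necessity is proved in Theorem 4 for smooth data with negative definite second variation. Theorem 5 repairs the result of [1] for integrands that do not contain $\dot y$.

The combination of multipliers that we study goes back to [7], and the separation argument is that of Dubovitskii and Milyutin [11]. Regularity of multipliers, their atoms at junctions and their degeneracy at end points are familiar themes in constrained optimal control [3,4,9,14]. The facts needed here are proved directly.

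## 2. Notations and preliminaries

Let $I=[a,b]$ and $D=d/dt$. Let $\mathcal C_r$ be the space of $C^1$ functions $z:I\to R^r$ with piecewise continuous second derivative and with $z=\dot z=0$ at $a$ and $b$. Its norm is $\|z\|=\sup|\ddot z|$. Relations involving second derivatives are understood for both one-sided limits. Vector inequalities are componentwise. The superscript $i$ labels objectives, and the subscripts $j,l$ label components in $R^m$.

For $i=1,\dots,k$, let $f^i(t,x,\dot x,y,\dot y)$ and $g^i(t,x,\dot x,y,\dot y)>0$ be of class $C^3$. No sign condition on $f^i$ is needed. For $x\in\mathcal C_n$, $y\in\mathcal C_m$ and $q,\beta\in R^k$, put

$$F^i(x,y)=\int_a^b f^i\,dt,\qquad G^i(x,y)=\int_a^b g^i\,dt,$$

$$X^i=(f^i_x-Df^i_{\dot x})-q^i(g^i_x-Dg^i_{\dot x}),\qquad Y^i=(f^i_y-Df^i_{\dot y})-q^i(g^i_y-Dg^i_{\dot y}),$$

and write $X[\beta]=\sum_i\beta^iX^i$, $Y[\beta]=\sum_i\beta^iY^i$.

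**Definition 1.** In a vector minimization problem, a feasible point with value $\bar q$ is a *local weak minimum* if no nearby feasible point has a value $q<\bar q$. It is *efficient* if no feasible point has $q\le\bar q$, $q\ne\bar q$. An efficient point is *properly efficient* [12] if there is $M$ such that, whenever a feasible value has $q^i<\bar q^i$, some $i'$ satisfies $\bar q^i-q^i\le M(q^{i'}-\bar q^{i'})$. For maximization the inequalities are reversed.

**Definition 2** [1]. The functional $\int_a^b\psi(t,x,\dot x)\,dt$ is *pseudoinvex* with respect to $\eta$ if

$$\int_a^b\{\eta^T\psi_x(t,u,\dot u)+\dot\eta^T\psi_{\dot x}(t,u,\dot u)\}\,dt\ge0\ \Rightarrow\ \int_a^b\psi(t,x,\dot x)\,dt\ge\int_a^b\psi(t,u,\dot u)\,dt .$$

Here $\eta=\eta(t,x,u)$ is continuous and piecewise $C^1$ along the arcs, may depend on $\dot x,\dot u$, and vanishes at each $t$ with $x(t)=u(t)$.

## 3. Symmetric duality

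We study the following pair, denoted (FP′) and (FD′) in [1].

**Primal (FP).** Minimize $q$ over $x\in\mathcal C_n$, $y\in\mathcal C_m$, $\lambda>0$, subject to $q^i=F^i(x,y)/G^i(x,y)$ and

$$Y[\lambda](x,y,q)\le0,\qquad y^TY[\lambda](x,y,q)\ge0,\qquad t\in I. \tag{1}$$

**Dual (FD).** Maximize $p$ over $u\in\mathcal C_n$, $v\in\mathcal C_m$, $\lambda>0$, subject to $p^i=F^i(u,v)/G^i(u,v)$ and

$$X[\lambda](u,v,p)\ge0,\qquad u^TX[\lambda](u,v,p)\le0,\qquad t\in I. \tag{2}$$

The first result is [1, Theorem 1]. We include its short proof.

**Theorem 1** (Weak duality). *Let $(x,y,\lambda,q)$ be feasible for (FP) and $(u,v,\lambda,p)$ for (FD). Assume that*

(i) *$\sum_i\lambda^i(F^i-p^iG^i)(\cdot,v)$ is pseudoinvex with $\eta(t,x,u)+u\ge0$, and*

(ii) *$-\sum_i\lambda^i(F^i-q^iG^i)(x,\cdot)$ is pseudoinvex with $\xi(t,v,y)+y\ge0$.*

*Then*

$$\sum_i\lambda^i(q^i-p^i)\,G^i(x,v)\ge0. \tag{3}$$

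**Proof.** By (2) and (1), $\eta^TX[\lambda](u,v,p)\ge0$ and $\xi^TY[\lambda](x,y,q)\le0$. Integrating by parts and using (i) and (ii), we obtain

$$\sum_i\lambda^i(F^i-p^iG^i)(x,v)\ \ge\ 0\ \ge\ \sum_i\lambda^i(F^i-q^iG^i)(x,v).$$

This gives (3). □

Now fix a feasible point $\bar w=(\bar x,\bar y,\bar\lambda,\bar q)$ of (FP) with $\bar y\ge0$. Evaluate $X^i,Y^i$ at $\bar w$ and put $Y=Y[\bar\lambda]$. By (1), $\bar y_jY_j=0$ for every $j$. With $K=\sum_i\bar\lambda^i(f^i-\bar q^ig^i)$, define along $\bar w$

$$P=-K_{\dot y\dot y},\qquad Q=\big(\partial^2K/\partial\dot y_j\partial y_l\big)_{j,l},\qquad R=K_{yy}.$$

The matrix $P$ is the *Legendre matrix*. The Jacobi operator is

$$Jz=Rz+Q^T\dot z+D(P\dot z-Qz)=P\ddot z+M_1\dot z+M_0z,$$

where $M_1=\dot P+Q^T-Q$ and $M_0=R-\dot Q$.

**Remark 1.** Hypothesis (A2) of [1] requires that $\phi^TJ_0\phi\equiv0$ imply $\phi\equiv0$, with no end conditions on $\phi$. Here $J_0$ is a linear second order operator with leading term $P\ddot\phi$, and $J_0=J$ when $Q$ is symmetric. If $P$ is nonsingular on $I$, the equation $J_0\phi=0$ has nonzero solutions, so (A2) fails. Hypothesis (A3), as used in [1], requires $Y^1(t),\dots,Y^k(t)$ to be linearly independent at every $t$. It forces $k\le m$ and $Y(t)\neq0$.

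Cut $I$ at the finitely many *breakpoints* where $\ddot{\bar x}$ or $\ddot{\bar y}$ jumps. Let $T$ be the disjoint union of the resulting closed *pieces*. A breakpoint $\tau$ occurs in $T$ twice, as $\tau-$ and $\tau+$, and $\Delta$ denotes the value at $\tau+$ minus the value at $\tau-$. The matrices $P,Q$ are continuous on $I$ and $C^1$ on each piece, and $Y^i$ is continuous on $T$. Put

$$A(t)=\{j:Y_j(t)=0\},\qquad S=\{t\in T:Y(t)<0\}.$$

For an index set $A$, let $P_A$ be the principal submatrix and $R^A$ the coordinate subspace. An empty matrix counts as nonsingular.

**Definition 3.** The point $\bar w$ is *regular* if

(R1) $Y(t)\ne0$ and $P_{A(t)}(t)$ is nonsingular for every $t\in T$, and

(R2) at each breakpoint $\tau$, with $A^*=A(\tau-)\cup A(\tau+)$, the matrix $P_{A^*}(\tau)$ is nonsingular and the segment joining $Y(\tau-)$ to $Y(\tau+)$ does not meet the subspace $P(\tau)R^{A^*}$.

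Condition (R2) is void for $C^2$ trajectories. Remark 3 gives another case in which it is automatic.

**Definition 4.** The $Y^i$ are *independent modulo $Y$* on $U\subset T$ if the only vectors $\beta$ for which $Y[\beta](t)$ is a multiple of $Y(t)$ at every $t\in U$ are the multiples of $\bar\lambda$.

This holds if $k=1$, or if the $Y^i(t)$ are linearly independent at one point of $U$. It can also hold with $k>m$.

**Definition 5.** An *adjoint arc* is a function $\phi\in C^1(I,R^m)$, of class $C^2$ on each piece, such that for some $\beta\in R^k$, $\theta\in C(T)$ and $c\ge0$,

$$J\phi=\theta Y-Y[\beta],\qquad \phi_jY_j=0\quad(j=1,\dots,m), \tag{4}$$

$$\phi+c\bar y\ge0. \tag{5}$$

**Theorem 2** (Strong duality). *Let $\bar w$ be feasible for (FP), with $\bar y\geq 0$. Assume that*

(B1) *$\bar w$ is a local weak minimum of (FP) with $\lambda=\bar\lambda$ held fixed,*

(B2) *$\bar w$ is regular,*

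*and that one of the following holds:*

(B3) *$S\ne\emptyset$ and the $Y^i$ are independent modulo $Y$ on $S$;*

(B3′) *the $Y^i$ are independent modulo $Y$ on $T$, and zero is the only adjoint arc.*

*Then the following assertions hold.*

(a) *$X[\bar\lambda]\equiv0$. Thus $\bar w$ is feasible for (FD), with the same objective value.*

(b) *If the hypotheses of Theorem 1 hold for $\bar w$ and every dual feasible $(u,v,\bar\lambda,p)$, then $\bar w$ is efficient for (FD) with $\lambda=\bar\lambda$.*

(c) *If, in addition, all ratios $G^{i'}(\bar x,v)/G^i(\bar x,v)$ are bounded over these dual feasible points, then $\bar w$ is properly efficient for (FD) with $\lambda=\bar\lambda$.*

**Proof.** *Step 1: multipliers.* Let $W_r=\{z\in\mathcal C_r:\ddot z\in C(T)^r\}$ and $\rho(t)=(t-a)^2(b-t)^2$. The map $z\mapsto z/\rho$ is bounded from $W_m$ to $C(T)^m$, and

$$(z/\rho)(s)=\frac{\ddot z(s)}{2(b-a)^2},\qquad s=a,b. \tag{6}$$

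Regard $q$ as the function of $(x,y)$ given by $q^i=F^i/G^i$, and define

$$\mathcal M(x,y)=\big(q-\bar q,\ Y[\bar\lambda],\ -(y/\rho)^TY[\bar\lambda]\big)\in R^k\times C(T)^m\times C(T).$$

Division by $\rho$ leaves the feasible set unchanged and removes the trivial degeneracy of (1) at the ends. The map $\mathcal M$ is Fréchet differentiable on $W_n\times W_m$. Its value at $(\bar x,\bar y)$ is $\mathcal M_0=(0,Y,0)\le0$, and its derivative there is

$$\mathcal M'(h,z)=\big(r,\ \delta Y,\ -(z/\rho)^TY-(\bar y/\rho)^T\delta Y\big),$$

where

$$r^i=\frac1{G^i}\int_a^b(h^TX^i+z^TY^i)\,dt,\qquad \delta Y=Jz+Bh-\sum_i\bar\lambda^ir^i\Gamma^i.$$

Here $\Gamma^i=g^i_y-Dg^i_{\dot y}$, and $B$ is a bounded linear operator.

Suppose that all components of $\mathcal M_0+\mathcal M'(h,z)$ were strictly negative. Then, for small $\varepsilon>0$,

$$\mathcal M(\bar x+\varepsilon h,\bar y+\varepsilon z)=(1-\varepsilon)\mathcal M_0+\varepsilon\{\mathcal M_0+\mathcal M'(h,z)\}+o(\varepsilon)<0,$$

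contrary to (B1). Hence the affine set $\mathcal M_0+\operatorname{range}\mathcal M'$ misses the open negative cone. By the separation and Riesz theorems there are $\alpha\in R^k_+$ and finite nonnegative measures $\gamma=(\gamma_1,\dots,\gamma_m)$ and $\nu$ on $T$, not all zero, that annihilate the range of $\mathcal M'$ and satisfy $\int Y^Td\gamma\ge0$. Put

$$\Phi=\gamma-(\bar y/\rho)\nu,\qquad \beta^i=\frac1{G^i}\Big(\alpha^i-\bar\lambda^i\int(\Gamma^i)^Td\Phi\Big). \tag{7}$$

Both $\gamma_j$ and $\bar y_j/\rho$ vanish on the relatively open set $\{Y_j<0\}$. Therefore

$$\Phi_j=0\quad\text{on }\{t\in T:Y_j(t)<0\}. \tag{8}$$

The annihilation property reads

$$\int(Jz)^Td\Phi+\int_a^bz^TY[\beta]\,dt-\int(z/\rho)^TY\,d\nu=0,\qquad z\in W_m, \tag{9}$$

$$\int(Bh)^Td\Phi+\int_a^bh^TX[\beta]\,dt=0,\qquad h\in W_n. \tag{10}$$

On the interior of each piece we write $\zeta=\nu/\rho$.

*Step 2: it suffices to prove $\Phi=0$.* If $\Phi$ vanishes on a relatively open set $U\subset T$, then (9) gives $Y\zeta=Y[\beta]\,dt$ on the part of $U$ interior to the pieces. Project orthogonally to $Y(t)\neq0$ and use continuity. This shows that $Y[\beta](t)$ is a multiple of $Y(t)$ throughout $U$.

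Suppose now that $\Phi=0$ on $T$. Under either (B3) or (B3′), we obtain $\beta=\kappa\bar\lambda$ for some number $\kappa$. If $\kappa=0$, take $z=\rho\,(1,\dots,1)^T$ in (9). Since $\sum_jY_j<0$ on $T$, this gives $\nu=0$. Then (7) gives $\gamma=0$ and $\alpha=0$, a contradiction. Hence $\kappa\ne0$, and (10) yields $X[\bar\lambda]\equiv0$.

*Step 3: regularity of $\Phi$ inside the pieces.* Fix $s\in T$, put $A=A(s)$, and choose $l\notin A$. Take a closed neighbourhood of $s$ in its piece on which $Y_j<0$ for all $j\notin A$, and on which both $P_A$ and

$$\begin{pmatrix}P_A&-Y_A\\P_{lA}&-Y_l\end{pmatrix} \tag{11}$$

are invertible. This is possible because (11) has determinant $-Y_l(s)\det P_A(s)\ne0$ at $s$. Let $V$ be the open interval with the same end points as this neighbourhood.

On $V$ only the components $\Phi_A$ can be nonzero. In the sense of distributions, (9) gives

$$D\pi+M_0^T\Phi=Y\zeta-Y[\beta],\qquad \pi:=D(P\Phi)-M_1^T\Phi. \tag{12}$$

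Thus $D\pi$ is a measure, and $\pi$ is a function of locally bounded variation. Consequently $D(P\Phi)$ is a measure, and $P\Phi$ is a locally bounded function. Taking the rows in $A$, we see that $\Phi=\phi\,dt$ with $\phi$ locally bounded.

It follows that $D(P\phi)$ is locally bounded. Hence $P\phi$, and with it $\phi$, is locally Lipschitz, and

$$\pi=P\dot\phi+(Q^T-Q)\phi. \tag{13}$$

The rows in $A$ show that $\dot\phi$ has locally bounded variation. Equation (12) now becomes the identity of measures

$$P\,D^2\phi+M_1\dot\phi+M_0\phi=Y\zeta-Y[\beta].$$

Solve its rows in $A\cup\{l\}$ by inverting (11). We find that $\zeta=\theta\,dt$ and

$$\begin{pmatrix}\ddot\phi_A\\ \theta\end{pmatrix}=L_0(t)\phi_A+L_1(t)\dot\phi_A+L_2(t)\beta, \tag{14}$$

with coefficients continuous on $\overline V$. This is a linear differential system, so $\phi$ is $C^2$ and $\theta$ is continuous up to the ends of $V$.

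Since $s$ was arbitrary, $\phi$ is $C^2$ on each closed piece, $\theta\in C(T)$, and (4) holds. Also, $\gamma\ge0$ gives $\phi+\theta\bar y\ge0$, which implies (5).

*Step 4: end points and breakpoints.* It remains to examine the atoms $\Phi_s,\nu_s$ at the ends $s$ of the pieces. Green's formula on a piece is

$$\int\phi^TJz\,dt=\int z^TJ\phi\,dt+\big[\dot z^TP\phi-z^T\pi\big].$$

Substituting it and (4) in (9), we obtain

$$\sum_s\Phi_s^T(Jz)(s)-\sum_s\nu_s(z/\rho)(s)^TY(s)+\sum_\tau\big\{z(\tau)^T\Delta\pi-\dot z(\tau)^TP\Delta\phi\big\}=0 .$$

The values $\ddot z(s)$, $z(\tau)$ and $\dot z(\tau)$ can be prescribed independently. By (6), the coefficients of $\ddot z(s)$ give

$$P\Phi_s=0\quad(s=\tau\pm),\qquad P\Phi_s=\frac{\nu_sY(s)}{2(b-a)^2}\quad(s=a,b).$$

By (8), $\Phi_s\in R^{A(s)}$. The rows in $A(s)$ and (R1) therefore give $\Phi_s=0$ in every case, and then $\nu_a=\nu_b=0$. The remaining coefficients give

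$$P\Delta\phi=0,\qquad \rho(\tau)\Delta\pi=\nu_{\tau-}Y(\tau-)+\nu_{\tau+}Y(\tau+).$$

Both $\Delta\phi$ and $\Delta\dot\phi$ lie in $R^{A^*}$, so (R2) gives $\Delta\phi=0$. By (13), $\Delta\pi=P\Delta\dot\phi\in PR^{A^*}$. The segment condition in (R2) forces $\nu_{\tau\pm}=0$, and hence $\Delta\dot\phi=0$.

Thus $\Phi=\phi\,dt$ on all of $T$, and $\phi$ is an adjoint arc. Under (B3′), assertion (a) follows from Step 2.

*Step 5: unique continuation.* We show that (B3) implies (B3′). Let $\phi$ be any adjoint arc. By (4), $\phi=0$ on the nonempty relatively open set $S$, so $Y[\beta]=\theta Y$ there. Hence $\beta=\kappa\bar\lambda$. Replacing $(\theta,\beta)$ by $(\theta-\kappa,0)$, we may assume that $\beta=0$.

The set $Z=\{t\in I:\phi(t)=\dot\phi(t)=0\}$ is closed and nonempty. On each side of a point of $Z$, the components of $\phi$ outside the active set vanish locally. By (4) and (11), the other components solve the homogeneous system (14), and their Cauchy data are zero. Therefore $Z$ is open in $I$. Hence $Z=I$ and $\phi\equiv0$. This completes the proof of (a).

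*Step 6: efficiency.* For a dual feasible $(u,v,\bar\lambda,p)$, inequality (3) gives $\sum_i\omega^i(\bar q^i-p^i)\ge0$, where $\omega^i=\bar\lambda^iG^i(\bar x,v)>0$. This proves (b). If $p^i>\bar q^i$, then some $i'\ne i$ satisfies

$$\omega^i(p^i-\bar q^i)\le(k-1)\,\omega^{i'}(\bar q^{i'}-p^{i'}).$$

Under the hypothesis of (c), $\omega^{i'}/\omega^i$ is bounded, and proper efficiency follows. □

**Remark 2.** Let the trajectory be $C^2$, let $\bar y\ge0$, and let $P$ be definite. Under (A1) and (A3) of [1], assertion (a) holds as soon as $Y(t_0)<0$ at one instant $t_0$. Conjugate points are allowed, and no generalized convexity is used.

The condition $\bar y\ge0$ costs nothing under the hypotheses of Theorem 1. Indeed, if $\bar w$ is feasible for both problems, taking $v=y=\bar y$ in (ii) gives $\xi=0$ and hence $\bar y\geq0$.

**Remark 3.** Condition (R2) follows from (R1) if one of the sets $A(\tau\pm)$ contains the other and $K_{\dot y\dot x}\Delta\ddot{\bar x}=0$. To see this, suppose that $A^*=A(\tau+)$. Then $\Delta Y=P\Delta\ddot{\bar y}$, and $\Delta\ddot{\bar y}\in R^{A^*}$ because the other components of $\bar y$ vanish near $\tau$. If the segment met $PR^{A^*}$, we would therefore have $Y(\tau+)=Pd$ with $d\in R^{A^*}$. The rows in $A^*$ give $d=0$, contrary to $Y(\tau+)\ne0$. The other inclusion is symmetric.

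**Remark 4.** The test (B3′) is finite-dimensional. By the argument of Step 5, a $C^1$ solution of (4) is determined by $\phi_{A(s)}(s)$, $\dot\phi_{A(s)}(s)$ and $\beta$ modulo $\bar\lambda$, for any one $s\in T$. The adjoint arcs thus span a space of dimension at most $2\min_s|A(s)|+k-1$.

**Remark 5.** Suppose that the constraints $x\ge0$ and $v\ge0$ are added, as in [13]. In Step 1, restrict $h$ to the convex set where $\bar x+h\ge0$. Relations (8) and (9) are unchanged, and (10) becomes the inequality "$\ge0$" for these $h$. When $\Phi=0$, (7) shows that $\kappa>0$. Taking $h\ge0$ and $h=-\bar x$ gives $X[\bar\lambda]\ge0$ and $\bar x^TX[\bar\lambda]=0$. Theorem 2 therefore holds for this pair too, with these two relations in place of $X[\bar\lambda]\equiv0$.

**Theorem 3** (Converse duality). *Let $(\bar u,\bar v,\bar\lambda,\bar p)$ be a local weak maximum of (FD) with $\lambda=\bar\lambda$, and let $\bar u\ge0$. Form $K$ with $\bar p$ in place of $\bar q$. Assume (B2) and either (B3) or (B3′), with $(\bar y,Y^i,P,Q,R)$ replaced by $(\bar u,-X^i,K_{\dot x\dot x},-K_{\dot xx},-K_{xx})$.*

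*Then the point is feasible for (FP), with the same value. If the hypotheses of Theorem 1 hold for it and every primal feasible $(x,y,\bar\lambda,q)$, it is efficient for (FP) with $\lambda=\bar\lambda$. It is properly efficient if, in addition, the ratios $G^{i'}(x,\bar v)/G^i(x,\bar v)$ are bounded over those points.*

**Proof.** Interchange $x$ and $y$, and replace $f^i,p,q$ by their negatives. This interchanges (FP) and (FD), and Theorem 2 applies. □

## 4. Sharpness of the hypotheses

Adjoint arcs depend only on how the integrands vary with $y$ and $\dot y$ along $\bar x$. We show that, for smooth data with negative definite second variation, every nonzero adjoint arc is a real obstruction.

**Theorem 4** (Necessity). *Let $n=1$, and let $f^i,g^i$ be $C^\infty$ and independent of $x,\dot x$. Let $\bar w=(0,\bar y,\bar\lambda,\bar q)$ be a regular feasible point of (FP), with $\bar y\in C^\infty$ and $\bar y\ge0$. Assume that, for some $\kappa_0>0$,*

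$$\int_a^bz^TJz\,dt\le-\kappa_0\int_a^b|\dot z|^2dt,\qquad z\in\mathcal C_m .$$

*If a nonzero adjoint arc exists, then there is a $C^\infty$ function $\psi(t,x,y)$, with $\psi(t,0,y)=0$, that has the following property. After each $f^i$ is replaced by $f^i+\psi$, the point $\bar w$ has the same $Y^i$ and $J$ and is locally efficient for (FP) with $\lambda=\bar\lambda$, but it is not feasible for (FD).*

**Proof.** Scale $\bar\lambda$ so that $\sum_i\bar\lambda^i=1$. Let $\phi\neq0$ satisfy (4) and (5). By subtracting a multiple of $\bar\lambda$ from $\beta$ and the same constant from $\theta$, we may assume that $\sum_i\beta^i=0$. By (14), $\phi$ and $\theta$ are $C^\infty$. For $0<\varepsilon\le1$, put

$$\psi=x\,\phi^T(y-\bar y)-\varepsilon x|\phi|^2+x^2 .$$

At $\bar w$, the new problem has $X[\bar\lambda]=-\varepsilon|\phi|^2$, which violates (2).

Let $(x,\bar y+z,\bar\lambda,\bar q+r)$ be feasible for the new primal problem, with $r\le0$ and $\|x\|+\|z\|\le\delta\le1$. Denote its weighted Euler expression by $\tilde Y$. With $K$ formed from the original data,

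$$\tilde Y=(K_y-DK_{\dot y})(\bar y+z)+x\phi-\sum_i\bar\lambda^ir^i\,\Gamma^i(\bar y+z).$$

Put

$$E=|r|+\int(|\dot z|^2+x^2)\,dt,\qquad \sigma=\int z^T\tilde Y\,dt,\qquad \mu=\int x|\phi|^2dt.$$

All constants below are independent of $\varepsilon$, $\delta$ and the point.

Multiply $\tilde Y-Y$ in turn by $z$, $\theta z$ and $\phi$, and integrate by parts. No boundary terms occur, because $z=\dot z=0$ at the ends. Taylor's formula, Poincaré's inequality and (4) give

$$\sigma=\int\big(z^TY+z^TJz+x\phi^Tz\big)\,dt+O(\delta E), \tag{15}$$

$$\int\theta z^T\tilde Y\,dt=\int\theta z^TY\,dt+O(E), \tag{16}$$

$$\int\phi^T\tilde Y\,dt=\int\big(\theta z^TY-z^TY[\beta]\big)\,dt+\mu+O(E). \tag{17}$$

The definition of the objective gives

$$G^i(\bar y+z)\,r^i=\int(f^i-\bar q^ig^i)(\bar y+z)\,dt+\int\psi\,dt. \tag{18}$$

Sum (18) with the weights $\beta^i$. The terms in $\psi$ cancel, and we get $\int z^TY[\beta]\,dt=O(E)$.

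By (1) and $\bar y\geq0$, we have $0\le-\bar y^T\tilde Y\le z^T\tilde Y$ pointwise. Hence $\sigma\ge0$ and $|\int\theta z^T\tilde Y\,dt|\le C\sigma$. By (5), also $\phi^T\tilde Y\le c\,z^T\tilde Y$. Subtracting (16) from (17) therefore yields

$$\mu\le C(\sigma+E). \tag{19}$$

Finally, sum (18) with the weights $\bar\lambda^i$, expand to second order, and use (15):

$$\sum_i\bar\lambda^iG^i(\bar y+z)\,r^i=\sigma-\tfrac12\int z^TJz\,dt+\int x^2dt-\varepsilon\mu+O(\delta E).$$

The left side is at most $-c_1|r|$ for some $c_1>0$. With (19), this gives

$$c_1|r|+\sigma+\frac{\kappa_0}2\int|\dot z|^2dt+\int x^2dt\le C(\varepsilon+\delta)(\sigma+E).$$

For sufficiently small $\varepsilon$ and $\delta$, it follows that $r=0$, $z=0$ and $x=0$. □

For the data of Theorem 4, with the $Y^i$ independent modulo $Y$ on $T$, the test is therefore exact. The implication from (B1) to dual feasibility holds for every added term $\psi$ vanishing at $x=0$ if and only if zero is the only adjoint arc.

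The following examples have $n=1$ and $m=2$. Write $s_-=\max(-s,0)$, $s_+=\max(s,0)$ and $N(y)=(y_1)_-^4+(y_2)_-^4$, and take

$$f^i=f_0^i(y)+x_-^4,\qquad g^i=g_0^i(t,y,\dot y)+e^xN(y),\qquad f_0^i,\ g_0^i>0.$$

Then

$$X[\lambda](u,v,p)=-4u_-^3\sum_i\lambda^i-e^uN(v)\sum_i\lambda^ip^i\le0,$$

so the dual constraints hold exactly when $u\ge0$ and $v\ge0$.

Hypothesis (i) holds with $\eta=(x-u)^2$. Indeed, $\int\eta X[\lambda]\,dt\ge0$ forces, at each $t$, either $x=u$, or $u\ge0$ and $N(v)=0$. In the latter case $u$ minimizes the integrand. Hypothesis (ii) holds with $\xi=v-y$ whenever $f_0^i-q^ig_0^i$ is concave in $(y,\dot y)$.

The term $e^xN$ makes a nonnegative contribution to $Y[\lambda]$. It does not affect $Y^i$ or $J$ when $\bar y\ge0$.

**Example 1** (the hypotheses of Theorem 2 can be met for every $k$). On $I=[-1,2]$, take

$$f_0^i=1,\qquad g_0^i=1+\tfrac12|\dot y|^2+\tfrac12|y+d+b^i|^2,\qquad d=(14t^2-5-t^4,\ 1).$$

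Here $b^1,\dots,b^{k-1}$ are $(t,0),(t^2,0),\dots,(t^{k-1},0)$, and $b^k=-\sum_{i<k}b^i$. Let

$$\bar x=0,\qquad \bar y=\big((1-t^2)_+^2,\ 0\big),\qquad \bar q^i=1/G^i,\qquad \bar\lambda^i=1/(k\bar q^i).$$

Then $P$ is the identity matrix, $Y=(0,-1)$ on $[-1,1]$, and $Y=-d<0$ on $[1,2]$. The point is regular, by Remark 3. It is feasible for both problems, so Theorem 1 gives (B1).

Since $Y^i=\bar q^i(Y-b^i)$ and $Y_2=-1$, the vector $Y[\beta]$ is parallel to $Y$ on $[1,2]$ only if $\sum_i\beta^i\bar q^ib^i=0$ there. This means that $\beta$ is a multiple of $\bar\lambda$, so (B3) holds. By contrast, (A2) fails, and (A3) fails for $k\ge3$.

**Example 2** (failure of dual feasibility). On $I=[0,1]$, take $k=1$, $\lambda=1$, $f_0=e^{y_1}$, and either

$$\text{(a)}\quad g_0=e^{y_1}+e^{y_2}+\tfrac12|y|^2\qquad\text{or}\qquad\text{(b)}\quad g_0=e^{y_1}+e^{y_2}+\tfrac12|\dot y|^2 .$$

Every primal feasible point has $q\ge1$. In case (a) this follows from $Y_1(0)=1-q$. In case (b) it follows from $0\ge\int Y_1\,dt\ge(1-q)\int e^{y_1}dt$. Thus $f_0-qg_0$ is concave, and the hypotheses of Theorem 1 hold for all feasible pairs.

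Choose $\bar x\in\mathcal C_1$ with $\int\bar x_-^4\,dt=1$, and let $\bar y=0$. Then $\bar q=1$ and $Y=(0,-1)$, so $\bar w$ is globally optimal. The dual is feasible, but each of its feasible points has $f<g$ and hence $p<1$.

In case (a), $J=\operatorname{diag}(-1,-2)$, so (A1)–(A3) all hold. Hence [1, Theorem 2] is false as stated. The multiplier $\Phi$ can be taken to be a Dirac mass at $t=0$, a possibility that the proof in [1] does not allow for.

In case (b), $\bar w$ is regular and its second variation is negative definite. Here $S=\emptyset$, and $\phi=(1,0)$ is an adjoint arc. Thus the slack instant cannot be omitted from (B3). Nor can (A2) be rescued by testing only those $\phi$ that vanish at the ends.

**Example 3** (failure of proper efficiency). On $I=[0,1]$, take $k=2$, $f_0^i=1$, $g_0^1=e^{-y_1+2y_2}$ and $g_0^2=e^{2y_1-y_2}$. Let $\bar x=0$, $\bar y=0$ and $\bar\lambda=\bar q=(1,1)$. Then $Y^1=(1,-2)$, $Y^2=(-2,1)$ and $J=R$ is negative definite, so (A2) and (A3) hold.

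For a primal feasible point, (3) with $u=0$, $v=0$ gives $\lambda^1(q^1-1)+\lambda^2(q^2-1)\ge0$. Constraint (1) at $t=0$ gives $\frac12\le\lambda^2q^2/(\lambda^1q^1)\le2$. If $q^1<1$, it follows that $q^2>1$ and $1-q^1\le2(q^2-1)$. The same holds with the indices interchanged, so (A1) is satisfied.

The dual feasible points $u=0$, $v=(s\rho,0)$ have $p^1\to\infty$ as $s\to\infty$, while $p^2>0$. Thus $\bar w$ is not properly efficient for (FD). The proper efficiency asserted in [1] needs an additional hypothesis, such as the bound in Theorem 2(c).

## 5. Symmetric dual programs without $\dot y$

If the integrands do not contain $\dot y$, then $J=R$, and (A2) holds whenever $R$ is definite. In this case the theorem of [1] is repaired by requiring slackness at the ends. Nonsingularity of the active block of $R$ is then enough.

**Theorem 5.** *Let $f^i,g^i$ be independent of $\dot y$, and let $\bar w$ satisfy $\bar y\ge0$, (B1) and (B3). Assume that $Y(a)<0$ and $Y(b)<0$, and that $Y(t)\ne0$ and $R_{A(t)}(t)$ is nonsingular for every $t\in I$. Then assertions (a)–(c) of Theorem 2 hold.*

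**Proof.** The map $\mathcal M$ now takes values in continuous functions on $I$, so Steps 1 and 2 apply with $T=I$. By (8), $\Phi$ vanishes on $S$, which contains neighbourhoods of $a$ and $b$. Step 2 and (B3) give $\beta=\kappa\bar\lambda$. On $(a,b)$, equation (9) becomes

$$R\Phi=Y(\zeta-\kappa\,dt).$$

Take densities $\phi,\theta$ of $\Phi$ and $\zeta-\kappa\,dt$ with respect to a common dominating measure. Almost everywhere, $R\phi=\theta Y$ and $\phi(t)\in R^{A(t)}$. The rows in $A(t)$ give $\phi(t)=0$. Hence $\Phi=0$, and Steps 2 and 6 complete the proof. □

Example 2(a) shows that the two theorems just compared differ for a reason: under (A1)–(A3) alone, with no slackness, dual feasibility can fail.

## 6. Conclusion

We have proved strong and converse duality for multiobjective fractional variational problems at regular points satisfying a sign condition. This class includes problems with nonsingular Legendre matrix, to which hypothesis (A2) cannot apply. Global proper efficiency has been weakened to local weak minimality with fixed weights. Independence at every instant has been weakened to nonvanishing of the weighted Euler expression, together with independence modulo that expression on the slack set. Without a slack instant, a finite-dimensional test is sufficient, and it is also necessary for smooth data with negative definite second variation. Points at which the weighted Euler expression vanishes somewhere are not covered. The necessity of the test for trajectories with breakpoints also remains open.

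## References

[1] I. Ahmad, Symmetric duality for multiobjective fractional variational problems with generalized invexity, Inform. Sci. 176 (2006) 2192–2207.

[2] I. Ahmad, S. Sharma, Symmetric duality for multiobjective fractional variational problems involving cones, Eur. J. Oper. Res. 188 (2008) 695–704.

[3] A.V. Arutyunov, S.M. Aseev, Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints, SIAM J. Control Optim. 35 (1997) 930–952.

[4] J. Becerril, K. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834, 2026.

[5] S. Chandra, B.D. Craven, B. Mond, Symmetric dual fractional programming, Z. Oper. Res. 29 (1985) 59–64.

[6] X. Chen, Symmetric duality for the multiobjective fractional variational problem with partial invexity, J. Math. Anal. Appl. 245 (2000) 105–123.

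[7] G.B. Dantzig, E. Eisenberg, R.W. Cottle, Symmetric dual nonlinear programs, Pacific J. Math. 15 (1965) 809–812.

[8] V. Dhingra, N. Kailey, I. Ahmad, S. Sethi, Higher-order duality results for multiobjective fractional variational problems involving support functions and its application, RAIRO Oper. Res. 59 (2025) 3403–3421.

[9] A. Dmitruk, I. Samylovskiy, On the relation between two approaches to necessary optimality conditions in problems with state constraints, arXiv:1705.03930, 2017.

[10] W.S. Dorn, A symmetric dual theorem for quadratic programs, J. Oper. Res. Soc. Japan 2 (1960) 93–97.

[11] A.Ya. Dubovitskii, A.A. Milyutin, Extremum problems in the presence of restrictions, USSR Comput. Math. Math. Phys. 5 (3) (1965) 1–80.

[12] A.M. Geoffrion, Proper efficiency and the theory of vector maximization, J. Math. Anal. Appl. 22 (1968) 618–630.

[13] T.R. Gulati, I. Husain, A. Ahmed, Symmetric duality for multiobjective variational problems, J. Math. Anal. Appl. 210 (1997) 22–38.

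[14] W.W. Hager, Lipschitz continuity for constrained processes, SIAM J. Control Optim. 17 (1979) 321–338.

[15] S. Khatri, A.K. Prasad, Higher order fractional variational symmetric duality over cone constraints, Yugosl. J. Oper. Res. 33 (2023) 259–276.

[16] D.S. Kim, W.J. Lee, S. Schaible, Symmetric duality for invex multiobjective fractional variational problems, J. Math. Anal. Appl. 289 (2004) 505–521.

[17] R. Kumar, V.N. Mishra, R. Dubey, Non-differentiable second-order symmetric multiobjective fractional variational programming with cones constraints, RAIRO Oper. Res. 58 (2024) 4553–4574.

[18] S.K. Mishra, S.Y. Wang, K.K. Lai, Symmetric duality for a class of nondifferentiable multi-objective fractional variational problems, J. Math. Anal. Appl. 333 (2007) 1093–1110.

[19] B. Mond, M.A. Hanson, Symmetric duality for variational problems, J. Math. Anal. Appl. 23 (1968) 161–172.

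[20] I. Smart, B. Mond, Symmetric duality with invexity in variational problems, J. Math. Anal. Appl. 152 (1990) 536–545.

[21] T. Weir, Symmetric dual multiobjective fractional programming, J. Austral. Math. Soc. (Ser. A) 50 (1991) 67–74.
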